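# The Price of Natural Boundary Conditions in Trend Filtering

Claude

*Autonomous unpublished manuscript*

### Exact Rates, Boundary Layers, and a Repair

**Abstract.** Natural trend filtering, introduced by Tibshirani (2020), forces the fit to have low degree at both ends of the design in order to improve its boundary behavior. We determine the exact order of its error, for Gaussian noise and designs with density bounded above and below. In degree three or more, if the regression function violates a boundary condition other than the one of top order, then no choice of tuning parameter attains the minimax rate over total variation classes, or even the rate of linear smoothers. In the cubic case the best squared error has order $n^{-40/47}$, against $n^{-8/9}$ for ordinary trend filtering. For nearly evenly-spaced designs, we trace the excess error to a deterministic boundary layer and identify its leading constant. We then replace the harmful constraints by a penalty and find the largest weight, up to constants, that preserves the minimax rate. At a suitable weight of this order, with probability tending to one, the new estimator equals natural trend filtering whenever the latter attains that rate.

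## 1 Introduction

Estimating a regression function is hardest near the ends of its domain, where data are available on one side only. A traditional response is to make the fit less flexible there, as natural splines do. This paper studies what that response costs when smoothness is measured by total variation. We observe
$$
y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,
$$
where $0\le x_1<\dots<x_n\le1$ and the errors are independent $N(0,1)$.

### 1.1 Motivation

Write $\|\theta\|_n^2=n^{-1}\sum_i\theta_i^2$, and use square brackets for divided differences. Trend filtering of degree $k$ is the solution $\tilde\theta$ of
$$
\operatorname*{minimize}_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_n^2+\lambda T(\theta),\qquad T(\theta)=\sum_{l=1}^{n-k-1}|(\mathbb C\theta)_l|, \tag{1}
$$
where
$$
(\mathbb C\theta)_l=k!\,\big(\theta[x_{l+1},\dots,x_{l+k+1}]-\theta[x_l,\dots,x_{l+k}]\big).
$$
We call $x_{l+k}$ a *knot* of $\theta$ when $(\mathbb C\theta)_l\ne0$. The discrete derivatives of $\theta$ at the two ends are
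$$
L_j\theta=j!\,\theta[x_1,\dots,x_{j+1}],\qquad R_j\theta=j!\,\theta[x_{n-j},\dots,x_n].
$$
*Natural trend filtering* is the solution $\hat\theta$ of (1) subject to
$$
L_j\theta=R_j\theta=0,\qquad j=m,\dots,k. \tag{2}
$$
Equivalently, the first $k+1$ fitted values lie on a polynomial of degree less than $m$, and so do the last $k+1$. Tibshirani (2020, Section 11.2) proposed this estimator with $k=2m-1$. We allow any $1\le m\le k$.

That paper gives an example in which (2) improves the fit at the boundary and saves degrees of freedom. It proves no error bound for the estimator. Since (2) touches only $2k+2$ coordinates, one might expect the guarantees for (1) to survive.

They fail already for $k=3$, $m=2$ and $f_0(x)=x^2$. The second derivative of the fit must climb from $0$ to about $2$. Doing so over a distance $b$ costs $b^5$ in squared error and $\lambda/b$ in penalty, which leaves a squared bias of order $\lambda^{5/6}$. To reduce this bias one must lower $\lambda$, and that undersmooths the whole interior.

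We will also study a relaxation. For $w>0$, let $\hat\theta^w$ solve
$$
\operatorname*{minimize}_{\theta:\ L_k\theta=R_k\theta=0}\ \tfrac12\|y-\theta\|_n^2+\lambda T(\theta)+\lambda U_w(\theta),\qquad U_w(\theta)=\sum_{j=m}^{k-1}w^{j-k}\big(|L_j\theta|+|R_j\theta|\big), \tag{3}
$$
and put $\hat\theta^0=\hat\theta$. This problem is still banded. In the cubic case it adds two rows to the penalty matrix.

### 1.2 Summary

The results below assume the design condition (A) of Section 1.3.

- Section 2 reviews earlier work, and Section 3 collects the inequalities we need.
- Section 4 gives matching upper and lower bounds for natural trend filtering (Theorem 1). They hold simultaneously over $\lambda$, so the lower bound applies to every data-driven tuning rule. Lowering the degree of the end pieces by one preserves the minimax rate. Lowering it by two or more loses a power of $n$ in the worst case.
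- Section 5 shows that, on nearly evenly-spaced designs, violated constraints add a deterministic boundary layer to the ordinary fit (Theorem 2). The number of knots in the layer diverges.
- Section 6 finds the sharp order of $w$ at which (3) regains the minimax rate, and shows when it agrees exactly with natural trend filtering (Theorem 3).

The longer proofs are in Appendix A.

### 1.3 Notation

We identify a function with its vector of values at the design points. For a fixed $C_0$, let
$$
\mathcal F=\Big\{f:\ \mathrm{TV}(D^kf)+\max_{j\le k}\|D^jf\|_\infty\le C_0\Big\}.
$$
The *boundary order* $q$ of $f_0\in\mathcal F$ is the smallest $j\in\{m,\dots,k-1\}$ such that $D^jf_0$ is nonzero at $0$ or at $1$. If there is no such $j$, we set $q=k$.

Throughout, we assume that for a fixed $K$:

**(A)** Every interval $I\subseteq[0,1]$ with $|I|\ge n^{-1/2}$ contains between $n|I|/K$ and $Kn|I|$ design points.

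This holds for evenly-spaced points. It also holds, almost surely for large $n$, for i.i.d. points from a density bounded away from zero and infinity.

Constants $c,C>0$ depend on $k,K,C_0$. In statements about a fixed $f_0$ with $q<k$, they may also depend on $f_0$. We write $\asymp$ for two-sided bounds with such constants, and always take $n$ sufficiently large. A *scale* is a number in $[n^{-2/5},1/2]$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Finally, set
$$
r_n=n^{-\frac{2k+2}{2k+3}},\qquad w_n=r_n^{\frac1{2k+1}},\qquad \lambda_-=n^{-\frac{k+2}3},
$$
$$
v=v(\lambda)=n^{-1}(n\lambda^2)^{-\frac1{2k+1}},\qquad b=\lambda^{\frac1{k+q+1}},\qquad \beta=b^{2q+1}=\lambda b^{q-k}.
$$
Here $v$ will be the variance, $b$ the width of the boundary layer, and $\beta$ the squared bias. Note that $v(r_n)=r_n$, that $v(\lambda_-)=n^{-2/3}$, and that $b\ge n^{-1/3}$ when $\lambda\ge\lambda_-$.

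## 2 Background

### 2.1 Discrete splines

We use two facts. The first is the falling factorial expansion (Tibshirani, 2020, Section 5.3). Every $g\in\mathbb R^n$ satisfies
$$
g_i=\sum_{j=0}^k\frac{L_jg}{j!}\prod_{s=1}^j(x_i-x_s)+\sum_{l=1}^{n-k-1}\frac{(\mathbb Cg)_l}{k!}\prod_{s=l+1}^{l+k}(x_i-x_s)\,1\{x_i>x_{l+k}\}. \tag{4}
$$
The second is that sampling does not increase total variation:
$$
T(f)\le \mathrm{TV}(D^kf). \tag{5}
$$
Indeed, by the Peano formula, $(\mathbb Cf)_l$ is the integral against $d(D^kf)$ of the normalized B-spline with knots $x_l,\dots,x_{l+k+1}$. These B-splines are nonnegative and sum to at most one.

### 2.2 Estimation theory

Trend filtering is due to Steidl et al. (2006) and Kim et al. (2009). The minimax squared error over total variation balls such as $\mathcal F$ has order $r_n$, while the best rate for linear smoothers is $n^{-(2k+1)/(2k+2)}$ (Donoho and Johnstone, 1998). Building on Mammen and van de Geer (1997), Tibshirani (2014) and Wang et al. (2014) proved that (1) attains $r_n$ when $\lambda\asymp r_n$. Our $\lambda$ is theirs divided by $n$.

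Guntuboyina et al. (2020) and Ortelli and van de Geer (2021) obtained faster rates for signals with few knots. These results concern the unconstrained problem. We know of no earlier rate, upper or lower, under (2).

### 2.3 Boundary effects

The closest precedent is Rice and Rosenblatt (1983). They showed that natural boundary conditions limit the cubic smoothing spline to the rate $n^{-5/6}$ on smooth functions that violate them. Oehlert (1992) reduced this effect by altering the penalty near the ends. The smoothing spline nevertheless remains minimax over the Sobolev class defined by its own penalty. Natural trend filtering, as we show, loses the corresponding property.

Boundary terms were also noticed by Sadhanala et al. (2017), as an obstacle to embedding Hölder classes in graph trend filtering classes.

**Sources of the methods.** Lemma 1 is a discrete inequality of Landau–Kolmogorov type. Lemma 3(a) is a form of a standard empirical process bound, which we prove by thresholding in a basis like that of Alpert (1993). Theorem 2 uses the method of $\Gamma$-convergence (Braides, 2002), and its infinitely many knots resemble chattering in optimal control (Fuller, 1960). Theorem 3(b) is an exact penalty argument in the sense of Han and Mangasarian (1979).

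## 3 Basic inequalities

### 3.1 Boundary derivatives

For an interval $I$, let $T_I(g)$ be the sum of $|(\mathbb Cg)_l|$ over those $l$ with $x_l,\dots,x_{l+k+1}\in I$.

**Lemma 1.** *Let $I\subseteq[0,1]$ contain at least $k+1$ design points. Let $P$ be the polynomial of degree at most $k$ that interpolates $g$ at the first $k+1$ of them. Then*
$$
|g_i-P(x_i)|\le|I|^kT_I(g),\qquad x_i\in I. \tag{6}
$$
*If $\ell=|I|$ is a scale, then for $0\le j\le k$,*
$$
\sup_I|D^jP|\le C\big(\ell^{-j-1/2}\|g1_I\|_n+\ell^{k-j}T_I(g)\big). \tag{7}
$$
*Consequently, for every scale $\ell$,*
$$
|L_jg|+|R_jg|\le C\big(\ell^{-j-1/2}\|g\|_n+\ell^{k-j}T(g)\big). \tag{8}
$$

*Proof.* For (6), apply (4) to the design points in $I$.

For (7), cut $I$ into $2k+1$ equal parts. By (A), each of the $k+1$ odd-numbered parts contains a point with $|g_i|\le C\ell^{-1/2}\|g1_I\|_n$. These points are $c\ell$ apart, and (6) bounds $P$ at each of them. Lagrange's formula gives (7).

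For (8), take $I=[0,\ell]$ and note that $L_jg=L_jP$ is a value of $D^jP$ on $I$. The right end is symmetric. ∎

The next lemma changes one boundary derivative at a time.

**Lemma 2.** *For a scale $\ell$ and $0\le j\le k$, let*
$$
\phi_{j,\ell}(x)=\frac{\chi(x/\ell)}{j!}\prod_{s=1}^j(x-x_s).
$$
*Then $L_i\phi_{j,\ell}=1\{i=j\}$ and $R_i\phi_{j,\ell}=0$ for $0\le i\le k$, and*
$$
\|\phi_{j,\ell}\|_n\le C\ell^{j+1/2},\qquad T(\phi_{j,\ell})\le C\ell^{j-k}.
$$
*There are vectors $\phi'_{j,\ell}$ with the same properties and with $L,R$ exchanged.*

*Proof.* By (A), the cutoff equals $1$ at the first $k+1$ points and $0$ at the last $k+1$. The identities thus reduce to divided differences of a Newton polynomial. The bounds follow from (A) and (5). For $\phi'_{j,\ell}$, use the cutoff $\chi((1-x)/\ell)$ and the last $j$ design points. ∎

### 3.2 Noise

All randomness enters through the following lemma, proved in Appendix A.1.

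**Lemma 3.** *There are events $\Omega_n$, not depending on $f_0$, with $\mathbb P(\Omega_n)\to1$, on which $\|\epsilon\|_n\le2$ and the following hold.*

*(a) For all $\lambda\ge\lambda_-$ and $g\in\mathbb R^n$,*
$$
|\langle\epsilon,g\rangle_n|\le C\sqrt{v+\lambda}\,\|g\|_n+\tfrac\lambda4T(g).
$$

*(b) For every scale $\ell$ and every $g$ supported in an interval of length $\ell$,*
$$
|\langle\epsilon,g\rangle_n|\le Cn^{-1/2}(\log n)\big(\|g\|_n+\ell^{k+1/2}T(g)\big).
$$

*(c) For every power of two $h\in[n^{-2/5},1/\log n]$, there are at least $1/(4h)$ orthonormal vectors $u$ that vanish at the first and last $k+1$ points and satisfy $T(u)\le Ch^{-k-1/2}$ and $|\langle\epsilon,u\rangle_n|\ge n^{-1/2}$.*

## 4 Error rates

### 4.1 Matching bounds

**Theorem 1.** *Assume (A), and let $f_0\in\mathcal F$ have boundary order $q$. The following hold on $\Omega_n$.*

*(a) If $q=k$ and $\lambda=r_n$, then $\|\hat\theta-f_0\|_n^2\le Cr_n$.*

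*(b) If $q<k$, then simultaneously for all $\lambda\ge\lambda_-$,*
$$
\|\hat\theta-f_0\|_n^2\asymp\min\{\lambda,1\}^{\frac{2q+1}{k+q+1}}+n^{-\frac{2k+2}{2k+1}}\lambda^{-\frac2{2k+1}}.
$$
*Moreover,*
$$
\inf_{\lambda\ge0}\|\hat\theta-f_0\|_n^2\asymp n^{-\rho},\qquad\rho=\frac{(2k+2)(2q+1)}{(2k+2)(2q+1)+2k+1},
$$
*and this order is attained at $\lambda_*=n^{-\rho(k+q+1)/(2q+1)}$.*

**Remark 1.** The worst case over $\mathcal F$ is $q=m$, which is also the generic case. For $k=2m-1$ and $q=m$, the squared error has order $n^{-s}$ with $s$ as follows.

| Degree $k$ | Natural, $\lambda=r_n$ | Natural, best $\lambda$ | Linear minimax | Minimax |
|---|---|---|---|---|
| 3 | $20/27$ | $40/47$ | $7/8$ | $8/9$ |
| 5 | $28/39$ | $84/95$ | $11/12$ | $12/13$ |
| 7 | $12/17$ | $48/53$ | $15/16$ | $16/17$ |

At the usual tuning $\lambda=r_n$, raising the degree makes natural trend filtering slower.

**Remark 2.** For every $q<k$ we have $(2k+2)(2q+1)<(2k+1)^2$, and hence $\rho<(2k+1)/(2k+2)$. So a linear smoother beats optimally tuned natural trend filtering on every such $f_0$. For example, least squares on piecewise polynomials over intervals of length $h$ has risk at most $C(h^{2k+1}+1/(nh))$ on $\mathcal F$, by (6). One can take $h\asymp n^{-1/(2k+2)}$.

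We prove Theorem 1 for the whole family (3), since Section 6 needs this generality. Define
$$
\beta_w=\lambda^2\max\{b,w\}^{-(2k+1)}=\min\{\beta,\ \lambda^2w^{-(2k+1)}\},
$$
so that $\beta_0=\beta$.

### 4.2 Upper bound

**Lemma 4.** *On $\Omega_n$, for all $f_0\in\mathcal F$, $\lambda_-\le\lambda\le2^{-2k-1}$ and $0\le w\le1$, the error $g=\hat\theta^w-f_0$ satisfies*
$$
\|g\|_n^2+\lambda T(g)\le C(\beta_w+v+\lambda).
$$
*The error $\tilde\theta-f_0$ satisfies the same bound without the term $\beta_w$.*

*Proof.* We first construct a feasible vector $\bar\theta$ with
$$
\|\bar\theta-f_0\|_n^2+\lambda T(\bar\theta)\le C(\beta_w+\lambda). \tag{9}
$$

If $w\le b$, take
$$
\bar\theta=f_0-\sum_{j=m}^k\big((L_jf_0)\phi_{j,b}+(R_jf_0)\phi'_{j,b}\big),
$$
which satisfies (2). The number $L_jf_0$ is an average of $D^jf_0$ over a subinterval of $[0,n^{-1/2}]$. It is therefore $O(1)$ for $j\ge q$. By Taylor's theorem, it is $O(n^{-(q-j)/2})$ for $m\le j<q$. In both cases $|L_jf_0|\le Cb^{q-j}$, and likewise for $R_jf_0$. Lemma 2 gives (9).

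If $w>b$, keep only the terms with $j=k$. Then $\|\bar\theta-f_0\|_n^2\le Cb^{2k+1}\le C\lambda$ and $T(\bar\theta)\le C$, so (9) holds again.

Put $e=\hat\theta^w-\bar\theta$. Comparing criterion values, and using $T(\hat\theta^w)\ge T(e)-T(\bar\theta)$, gives
$$
\tfrac12\|e\|_n^2+\lambda T(e)\le\langle\epsilon+f_0-\bar\theta,e\rangle_n+2\lambda T(\bar\theta)+\lambda\big(U_w(\bar\theta)-U_w(\hat\theta^w)\big).
$$
The last term is absent if $w=0$ and nonpositive if $0<w\le b$. If $w>b$, apply (8) with $\ell$ a small constant multiple of $w$. Since $U_w$ involves only $j\le k-1$, the last term is at most
$$
\lambda U_w(e)\le C\sqrt{\beta_w}\,\|e\|_n+\tfrac\lambda4T(e).
$$
Lemma 3(a) and (9) now yield
$$
\tfrac12\|e\|_n^2+\tfrac\lambda2T(e)\le C\sqrt{\beta_w+v+\lambda}\,\|e\|_n+C(\beta_w+\lambda).
$$
This proves the bound for $e$, and (9) transfers it to $g$. For $\tilde\theta$, use the same argument with $\bar\theta=f_0$. ∎

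### 4.3 Lower bound

**Lemma 5.** *Let $0\le w\le w_n$ and $g=\hat\theta^w-f_0$. The following hold on $\Omega_n$.*

*(a) If $0\le\lambda\le r_n$, then $\|g\|_n^2\ge c\,v(\max\{\lambda,\lambda_-\})$.*

*(b) If $q<k$, there is a constant $\lambda_0>0$ such that $\|g\|_n^2\ge c\beta_w-C(v+\lambda)$ for $\lambda_-\le\lambda\le\lambda_0$.*

*(c) If $q<k$ and $\lambda_1>0$ is fixed, then $\|g\|_n^2\asymp1$ for $\lambda\ge\lambda_1$, with constants depending also on $\lambda_1$.*

*Proof.* (a) In Lemma 3(c), take $h$ within a factor of two of $A(n\max\{\lambda,\lambda_-\}^2)^{1/(2k+1)}$, for a large constant $A$. Moving along one of the vectors $u$ changes neither the constraints nor $U_w$. Optimality therefore gives
$$
|\langle\epsilon-g,u\rangle_n|\le\lambda T(u)\le\tfrac12n^{-1/2}.
$$
Thus $|\langle g,u\rangle_n|\ge\frac12n^{-1/2}$ for each $u$. Bessel's inequality gives $\|g\|_n^2\ge1/(16nh)$.

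(b) By symmetry, assume $D^qf_0(0)\ne0$, so that $|L_qf_0|\ge c$. We may assume $\beta_w\ge v+\lambda$, since otherwise the claim is trivial. There are two cases.

*Case 1: $L_q\hat\theta^w=0$.* Then $|L_qg|\ge c$, while Lemma 4 gives $T(g)\le C\beta/\lambda=Cb^{q-k}$. By (8) with $\ell=\tau b$,
$$
c\le C(\tau b)^{-q-1/2}\|g\|_n+C\tau^{k-q}.
$$
Taking $\tau$ to be a small constant gives $\|g\|_n^2\ge c\beta\ge c\beta_w$.

*Case 2: $L_q\hat\theta^w\ne0$.* Then $w>0$. For any scale $\ell$, the direction $\phi=\phi_{q,\ell}$ is feasible, and moving along it with the appropriate sign lowers $U_w$ at rate $w^{q-k}$. Hence
$$
\lambda w^{q-k}\le|\langle y-\hat\theta^w,\phi\rangle_n|+\lambda T(\phi). \tag{10}
$$
Let $s=\max\{b,w\}$ and $\ell=As$, with $A$ so large that $T(\phi)\le\frac12s^{q-k}$. This is a scale if $\lambda_0$ is small. By (10) and Lemma 3(a),
$$
\tfrac38\lambda s^{q-k}\le\big(\|g\|_n+C\sqrt{v+\lambda}\big)\,Cs^{q+1/2}.
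$$
Since $\lambda s^{-k-1/2}=\sqrt{\beta_w}$, the claim follows.

(c) Again assume $D^qf_0(0)\ne0$. Comparison with $\theta=0$ shows that $\|y-\hat\theta^w\|_n\le C$ and $T(\hat\theta^w)\le C/\lambda_1$. The first bound gives $\|g\|_n\le C$. It also rules out (10) at $\ell=1/2$, because $w\le w_n\to0$. So $L_q\hat\theta^w=0$, and (8) at a small constant scale gives $\|g\|_n\ge c$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 4, since $\beta=\lambda$ when $q=k$.

For part (b), we show that for some constant $\eta\in(0,1]$,
$$
\|\hat\theta^w-f_0\|_n^2\asymp\min\{\beta_w,1\}+v\qquad\text{for all }\lambda\ge\lambda_-,\ \ 0\le w\le\eta w_n. \tag{11}
$$
If $\lambda\le r_n$, then $\lambda\le v$. The upper bound is Lemma 4, and the lower bound is a convex combination of Lemma 5(a) and (b).

If $r_n\le\lambda\le\lambda_1$, then $v\le\lambda$ and
$$
\beta_w/\lambda\ge\min\big\{\lambda_1^{-(k-q)/(k+q+1)},\ \eta^{-(2k+1)}\big\}.
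$$
For small constants $\lambda_1$ and $\eta$, the term $\beta_w$ therefore dominates in both Lemma 4 and Lemma 5(b). The range $\lambda\ge\lambda_1$ is Lemma 5(c). This proves (11).

Now take $w=0$. The increasing function $\beta$ and the decreasing function $v$ cross at $\lambda_*$, with common value $n^{-\rho}$. Since $\rho>2/3$, we have $\lambda_*>\lambda_-$. For $\lambda<\lambda_-$, Lemma 5(a) gives the larger lower bound $cn^{-2/3}$. ∎

## 5 Boundary layers

We now describe what the constraints do to the fit. Assume $q<k$ throughout this section.

### 5.1 The limiting shape

For $\alpha\in\mathbb R$, let $\mathcal G_\alpha$ be the set of functions $G\in L_2[0,\infty)$ of the form
$$
G(t)=P(t)+\alpha\frac{t^q}{q!}+\int_{[0,\infty)}\frac{(t-s)_+^k}{k!}\,d\nu(s),
$$
where $P$ is a polynomial of degree less than $m$ and $\nu$ is a finite signed measure. Both $P$ and $\nu$ are determined by $G$. Writing $\|\nu\|$ for the total mass of $|\nu|$, define
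$$
\mathcal E(G)=\tfrac12\|G\|_{L_2}^2+\|\nu\|.
$$

**Lemma 6.** *The functional $\mathcal E$ has a unique minimizer $G_\alpha$ on $\mathcal G_\alpha$, and*
$$
\|G_\alpha\|_{L_2}^2=\kappa|\alpha|^{\frac{2k+1}{k+q+1}},\qquad\kappa=\|G_1\|_{L_2}^2>0.
$$
*If $\alpha\ne0$, the measure of $G_\alpha$ has infinite support. If also $q=m$, then $G_\alpha(0)\ne0$.*

The proof is in Appendix A.2.

### 5.2 Convergence of the fit

Put $\alpha_0=-D^qf_0(0)$ and $\alpha_1=-(-1)^qD^qf_0(1)$.

**Theorem 2.** *Assume (A) and $\max_i|x_i-i/n|=o(n^{-1/3})$. Let $f_0\in\mathcal F$ have $q<k$. Compute $\hat\theta$ and $\tilde\theta$ at the same deterministic $\lambda$, where $\lambda\to0$ and $\liminf\lambda/\lambda_*>0$.*

*(a) The errors satisfy*
$$
\|\hat\theta-f_0\|_n^2=\|\tilde\theta-f_0\|_n^2+\kappa\Big(|\alpha_0|^{\frac{2k+1}{k+q+1}}+|\alpha_1|^{\frac{2k+1}{k+q+1}}+o_P(1)\Big)\lambda^{\frac{2q+1}{k+q+1}}.
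$$

*(b) For each fixed $M$, uniformly over $x_i\le Mb$,*
$$
\hat\theta_i-f_0(x_i)=b^qG_{\alpha_0}(x_i/b)+o_P(b^q),\qquad\tilde\theta_i-f_0(x_i)=o_P(b^q).
$$

*(c) If $\alpha_0\ne0$, the number of knots of $\hat\theta$ in $[0,b\log(1/b)]$ tends to infinity in probability.*

*Parts (b) and (c) hold symmetrically at the right end, with $\alpha_1$.*

The proof is in Appendix A.3. The design conditions hold for evenly-spaced points, and almost surely for i.i.d. uniform points. The range of $\lambda$ includes both $\lambda_*$ and $r_n$.

**Remark 3.** The constraints can hurt at the endpoint itself. Take $k=3$, $m=2$, $\lambda=r_n$ and $f_0''(0)\ne0$. By part (b) and Lemma 6, $|\hat\theta_1-f_0(x_1)|$ has exact order $n^{-8/27}$. In contrast, Lemma 4 and (8), with $j=0$ and $\ell=w_n$, give $|\tilde\theta_1-f_0(x_1)|\le Cn^{-8/21}$ on $\Omega_n$.

**Remark 4.** The constraints can also add knots. In the same cubic setting, take $f_0(x)=x^2$ and $\lambda=n^{-1/3}$. By (12) below, with $J=0$, on $\Omega_n$ we have $|\langle\epsilon,g\rangle_n|\le\lambda T(g)$ for every $g$ orthogonal to the cubics. So $\tilde\theta$ is the least squares cubic and has no knots, while the number of knots of $\hat\theta$ diverges.

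## 6 Relaxed natural trend filtering

The next result determines how strongly the boundary conditions can be enforced without losing the minimax rate.

**Theorem 3.** *Assume (A). The following hold on $\Omega_n$.*

*(a) Fix $\eta>0$. If $\eta w_n\le w\le1$ and $\lambda=r_n$, then $\|\hat\theta^w-f_0\|_n^2\le C(1+\eta^{-2k-1})r_n$ for all $f_0\in\mathcal F$.*

*(b) For each $A>0$ there is $\eta_A>0$ such that, if $w\le\eta_Aw_n$ and $\lambda=r_n$, then*
$$
\|\hat\theta-f_0\|_n^2\le Ar_n\quad\Longrightarrow\quad\hat\theta^w=\hat\theta.
$$

*(c) If $f_0\in\mathcal F$ has $q<k$, there is $\eta>0$ such that for $0<w\le\eta w_n$,*
$$
\inf_{\lambda\ge0}\|\hat\theta^w-f_0\|_n^2\asymp\min\Big\{n^{-\rho},\ r_n\,(w_n/w)^{\frac{2k+1}{2k+2}}\Big\}.
$$
*In particular, if $w=o(w_n)$, no choice of $\lambda$ attains the rate $r_n$.*

*Proof.* Part (a) follows from Lemma 4, since $\beta_w\le\eta^{-2k-1}r_n$. For part (c), the displayed minimum is the value at which $\beta_w$ and $v$ cross. So (c) follows from (11), with Lemma 5(a) covering $\lambda<\lambda_-$.

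For part (b), let $\theta$ be feasible in (3), and put
$$
z=\sum_{j=m}^{k-1}\big((L_j\theta)\phi_{j,w_n}+(R_j\theta)\phi'_{j,w_n}\big).
$$
Then $\theta-z$ satisfies (2). Optimality of $\hat\theta$ gives
$$
\lambda T(\theta-z)\ge\lambda T(\hat\theta)+\langle y-\hat\theta,\theta-z-\hat\theta\rangle_n.
$$
By convexity of the loss, the criterion (3) at $\theta$ therefore exceeds its value at $\hat\theta$ by at least
$$
\lambda U_w(\theta)-\lambda T(z)-\langle y-\hat\theta,z\rangle_n.
$$
Since $w_n^{k+1/2}=\sqrt\lambda$, Lemmas 2 and 3(a) give
$$
\lambda T(\phi_{j,w_n})+|\langle y-\hat\theta,\phi_{j,w_n}\rangle_n|\le C(1+\sqrt A)\,\lambda w_n^{j-k},
$$
and likewise for $\phi'_{j,w_n}$. For $j\le k-1$ and small $\eta_A$, the right-hand side is at most $\lambda w^{j-k}$. The excess is then nonnegative, so $\hat\theta$ is the unique solution of (3). ∎

**Remark 5.** Let $A$ be the constant in Theorem 1(a), and take $w=\eta_Aw_n$ and $\lambda=r_n$. On $\Omega_n$, this one estimator attains the minimax rate on all of $\mathcal F$, and equals natural trend filtering for every $f_0\in\mathcal F$ with $q=k$. It thus keeps whatever the constraints gain on such functions. In the cubic case, it replaces the two constraints on second derivatives by a penalty of order
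$$
\lambda n^{8/63}\big(|L_2\theta|+|R_2\theta|\big).
$$

## 7 Discussion

A bounded number of constraints can change the global convergence rate of trend filtering. The penalty is strong enough to control boundary derivatives of order below $k$, so forcing a wrong value on one of them is expensive. A single tuning parameter then spreads that expense over the whole domain.

Our results are asymptotic, and they are consistent with the improvement that Tibshirani (2020) observed at $n=150$. We have not determined the numerical value of $\kappa$ or the rate at which knots accumulate in the layer. The constant $\eta_A$ depends on $C_0$, and a data-driven choice of $w$ with the same guarantees would be useful.

## A Proofs

### A.1 Proof of Lemma 3

Partition $[0,1]$ into $2^j$ equal intervals. Let $V_j\subseteq\mathbb R^n$ contain the vectors that agree with a polynomial of degree at most $k$ on each interval. These spaces are nested and eventually equal $\mathbb R^n$.

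There is thus an orthonormal basis $\{\psi\}$ for $\langle\cdot,\cdot\rangle_n$ consisting of a basis of $V_0$ and, for each interval $I$ of each level $j\ge0$, at most $k+1$ vectors supported in $I$ and orthogonal to $V_j$. The $n$ variables $\xi_\psi=\sqrt n\langle\epsilon,\psi\rangle_n$ are independent $N(0,1)$.

If $j\ge J$ and $2^{-J}\ge n^{-1/2}$, an interval of level $j$ contains at most $Kn2^{-J}$ design points. Hence (6) gives
$$
\sum_{\psi\text{ of level }j}|\langle g,\psi\rangle_n|\le C2^{-J/2}2^{-jk}T(g). \tag{12}
$$
We include in $\Omega_n$ the events $\|\epsilon\|_n\le2$ and $\max_\psi|\xi_\psi|\le2\sqrt{\log n}$. Both have probability tending to one.

**Part (a).** Let $h=2^{-J}\in[n^{-2/5},1/\log n]$. Set $\tau_\psi=2\sqrt{j-J}$ for $\psi$ of level $j\ge J$, and $\tau_\psi=0$ otherwise. Let
$$
S^2=\sum_\psi(|\xi_\psi|-\tau_\psi)_+^2.
$$
Since $\mathbb E(|\xi|-\tau)_+^2\le e^{-\tau^2/2}$, we have $\mathbb ES^2\le C/h$. As $S$ is a 1-Lipschitz function of the $\xi_\psi$, Gaussian concentration gives $S\le Ch^{-1/2}$ with probability at least $1-e^{-1/h}$. The failure probabilities sum to $o(1)$ over $h$, and we include these events in $\Omega_n$.

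Write $|\xi_\psi|\le(|\xi_\psi|-\tau_\psi)_++\tau_\psi$. Cauchy–Schwarz and (12) give
$$
|\langle\epsilon,g\rangle_n|\le C(nh)^{-1/2}\|g\|_n+Cn^{-1/2}h^{k+1/2}T(g).
$$
For $\lambda_-\le\lambda\le r_n$, take $h$ within a factor of two of $c(n\lambda^2)^{1/(2k+1)}$, with $c$ small. For $\lambda>r_n$, use the bound already obtained at $r_n$.

**Part (b).** Choose $2^{-J}\in[\ell,2\ell)$. Only $O(\log n)$ basis vectors coarser than level $J$ meet the support of $g$. Apply Cauchy–Schwarz to these and (12) to the rest, using $|\xi_\psi|\le2\sqrt{\log n}$.

**Part (c).** On each dyadic interval of length $h$ other than the first and last, place a rescaled copy of a fixed smooth bump that equals one on the middle half. Normalize these bumps in $\|\cdot\|_n$. They are orthonormal, and (A) and (5) give $T(u)\le Ch^{-k-1/2}$.

The variables $\sqrt n\langle\epsilon,u\rangle_n$ are independent $N(0,1)$, and each exceeds $1$ in absolute value with probability greater than $0.3$. By Hoeffding's inequality, at least $1/(4h)$ of them do so with probability at least $1-e^{-c/h}$. A union bound over $h$ finishes the proof. ∎

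### A.2 Proof of Lemma 6

**Existence and scaling.** The set $\mathcal G_\alpha$ is convex and contains $\alpha t^q\chi(t)/q!$. Along a minimizing sequence the measures have bounded mass. The polynomials are then bounded too, because the norms in $L_2[0,1]$ are. Pass to a subsequence on which the polynomials converge and the measures converge vaguely. The functions converge pointwise, and lower semicontinuity shows that the limit is a minimizer.

Strong convexity gives uniqueness, together with
$$
\mathcal E(G)\ge\mathcal E(G_\alpha)+\tfrac12\|G-G_\alpha\|_{L_2}^2,\qquad G\in\mathcal G_\alpha. \tag{13}
$$
Clearly $G_0=0$, and $G_1\ne0$ because $D^qG_1(0)=1$. For $\alpha\ne0$, put $\tau=|\alpha|^{-1/(k+q+1)}$. The map $G\mapsto\alpha\tau^qG(\cdot/\tau)$ takes $\mathcal G_1$ onto $\mathcal G_\alpha$ and multiplies both terms of $\mathcal E$ by $|\alpha|^{(2k+1)/(k+q+1)}$. It remains to study $G=G_1$.

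**Infinite support.** Suppose $\nu$ has finite support. Since $G\in L_2$, it vanishes beyond the last atom $t_1$, and so $t_1>0$. Let $t_0$ be the preceding atom, or $0$ if there is none. On $[t_0,t_1]$, $G$ is a nonzero multiple of $(t_1-t)^k$.

If $t_0>0$, let $a=\nu(\{t_0\})$. For large $M$ and small $|\tau|$, add to $G$ the function
$$
\frac a{k!}\big((t-t_0-\tau)_+^k-(t-t_0)_+^k\big)\chi(t/M).
$$
The result lies in $\mathcal G_1$. The atom at $t_0$ moves, and the cutoff acts on a polynomial of degree $k-1$ with coefficients $O(\tau)$. So $\|\nu\|$ grows by at most $C|\tau|/M$. Meanwhile, the derivative of the quadratic term at $\tau=0$ is
$$
-\frac a{(k-1)!}\int_{t_0}^{t_1}G(t)(t-t_0)^{k-1}\,dt,
$$
which is nonzero and does not depend on $M$. A large $M$ and a small $\tau$ of the appropriate sign therefore lower $\mathcal E$, a contradiction.

If $t_0=0$, add $\tau\chi(t/M)$ instead. Now $\|\nu\|$ grows by at most $C|\tau|M^{-k}$, while the quadratic term has derivative $\int G\ne0$. This is again a contradiction.

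**The value at zero.** Let $q=m$. Extend $G$ to $t<0$ by $P(t)+t^m/m!$. For $\tau>0$, the translate $G(\cdot-\tau)$ lies in $\mathcal G_1$, and its energy exceeds $\mathcal E(G)$ by $\frac12\int_{-\tau}^0G^2$. If $G(0)=0$, this excess is $O(\tau^3)$. But $G$ is continuously differentiable and nonconstant, so (13) bounds the excess below by $c\tau^2$ for small $\tau$. Hence $G(0)\ne0$. ∎

### A.3 Proof of Theorem 2

It suffices to prove the conclusions along an arbitrary sequence of outcomes in $\Omega_n$. Note that $b\to0$, that $n^{-1/2}=o(b)$, and that $v=O(\beta)$. Define
$$
E(g)=\beta^{-1}\big(\tfrac12\|g\|_n^2+\lambda T(g)\big).
$$
Call a sequence of vectors $g$ *$\alpha$-admissible* if
$$
b^{j-q}L_jg\to\alpha\,1\{j=q\},\qquad j=m,\dots,k.
$$
The estimates on $L_jf_0$ in the proof of Lemma 4, and continuity of $D^qf_0$, show that $-f_0$ is $\alpha_0$-admissible.

**Step 1: compactness.** Let $g$ be $\alpha$-admissible with $E(g)$ bounded. By (8), $b^{j-q}L_jg$ is bounded for every $j\le k$. The measures
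$$
\nu_n=b^{k-q}\sum_l(\mathbb Cg)_l\,\delta_{x_{l+k}/b}
$$
have bounded mass $\lambda T(g)/\beta$. Any subsequence thus has a further subsequence on which these coefficients converge and $\nu_n$ converges vaguely to some $\nu$.

The design gaps are $o(b)$. After rescaling, the products in (4) therefore differ from the corresponding powers and truncated powers by $o(1)$, uniformly on compact sets. It follows that
$$
\max_{x_i\le Mb}|b^{-q}g_i-G(x_i/b)|\to0\qquad\text{for every }M, \tag{14}
$$
where $G$ has the form in Section 5.1, with measure $\nu$.

The design assumption implies that $(nb)^{-1}\sum_i\delta_{x_i/b}$ converges vaguely to Lebesgue measure. Hence
$$
\liminf\|g\|_n^2/\beta\ge\|G\|_{L_2}^2,\qquad\liminf\lambda T(g)/\beta\ge\|\nu\|.
$$
In particular $G\in\mathcal G_\alpha$. We draw two conclusions for the full sequence:

1. $\liminf E(g)\ge\mathcal E(G_\alpha)$.
2. If $E(g)\to\mathcal E(G_\alpha)$, then (14) holds with $G=G_\alpha$, the measures $\nu_n$ converge vaguely to that of $G_\alpha$, and $\|g\|_n^2/\beta\to\|G_\alpha\|_{L_2}^2$.

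The second uses uniqueness of the minimizer.

**Step 2: attaining the limit.** We claim that for each $\eta>0$ there are a fixed $M$ and vectors $z^L$, supported in $[0,(M+1)b]$, with
$$
L_jz^L=-L_jf_0\quad(m\le j\le k),\qquad\limsup E(z^L)\le\mathcal E(G_{\alpha_0})+\eta. \tag{15}
$$

Fix a small $\eta'>0$. Choose $M$ so that both the $L_2$ norm of $G_{\alpha_0}$ and the mass of its measure on $[M-1,\infty)$ are below $\eta'$. Translate the measure to the right by an amount in $(0,1)$ so small that the function changes by at most $\eta'$ in $L_2[0,M+1]$.

On $[M,M+1]$, the new function is a polynomial of degree at most $k$ plus a remainder whose derivatives through order $k$ are $O(\eta')$. Its $L_2$ norm there is $O(\eta')$, so its own derivatives through order $k$ are $O(\eta')$ as well. Multiplying by $\chi(t-M)$ thus gives a compactly supported $H\in\mathcal G_{\alpha_0}$ with $\mathcal E(H)\le\mathcal E(G_{\alpha_0})+C\eta'$, whose measure vanishes near zero.

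The vectors $b^qH(x_i/b)$ are $\alpha_0$-admissible. By (5), their energies have upper limit at most $\mathcal E(H)$. Their boundary derivatives differ from $-L_jf_0$ by $o(b^{q-j})$. Removing these differences with the vectors $\phi_{j,b}$ changes $E$ by $o(1)$. This proves (15). There are vectors $z^R$ with the symmetric properties.

**Step 3: separating the ends.** Let $N=\lceil\log(1/b)\rceil$. We claim that any sequence $g$ with $E(g)$ bounded splits as $g=g^L+g^\circ+g^R$, where:

- $g^L$ is supported in $[0,2Nb]$, and $g^R$ in $[1-2Nb,1]$;
- $g^\circ$ vanishes on $[0,Nb]\cup[1-Nb,1]$;
- the pieces satisfy
$$
\begin{aligned}
\|g\|_n^2&=\|g^L\|_n^2+\|g^\circ\|_n^2+\|g^R\|_n^2+o(\beta),\\
E(g)&\ge E(g^L)+E(g^\circ)+E(g^R)-o(1).
\end{aligned} \tag{16}
$$

Divide $[Nb,2Nb)$ into $N$ intervals of length $b$. One of them, $I=[a,a+b)$, has $\|g1_I\|_n^2+\lambda T_I(g)\le C\beta/N$. Let $P$ interpolate $g$ at the first $k+1$ points $x_s,\dots,x_{s+k}$ of $I$. By (7), $\sup_I|D^jP|=o(b^{q-j})$. Define
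$$
g^L_i=g_i\quad(i\le s+k),\qquad g_i^L=P(x_i)\chi\big((x_i-a)/b\big)\quad(i\ge s).
$$
The two definitions agree on the overlap, since $x_{s+k}\le a+b/2$.

For $l<s$ we have $(\mathbb Cg^L)_l=(\mathbb Cg)_l$. By (5), the remaining entries of $\mathbb Cg^L$ have absolute sum $o(b^{q-k})$. Thus
$$
T(g^L)+T(g-g^L)\le T(g)+o(\beta/\lambda).
$$
The supports of $g^L$ and $g-g^L$ overlap only in $I$, where both have squared norm $o(\beta)$. Repeating the construction at the right end proves (16).

**Step 4: comparing the estimators.** Let $\hat g=\hat\theta-f_0$ and $\tilde g=\tilde\theta-f_0$. Both have bounded energy, by Lemma 4. Up to an additive constant and scaling, the criterion (1) at $f_0+g$ is
$$
Q(g)=\beta^{-1}\big(\tfrac12\|g\|_n^2-\langle\epsilon,g\rangle_n+\lambda T(f_0+g)\big)=E(g)-\beta^{-1}\langle\epsilon,g\rangle_n+o(1).
$$
The second equality uses $\lambda T(f_0)/\beta\to0$.

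Consider a vector of bounded energy supported within $2Nb$ of an endpoint. By Lemma 3(b), its inner product with $\epsilon$ is at most $C(\log n)N^{k+1/2}\sqrt{\beta/n}$ in absolute value. This is $o(\beta)$, because $n\beta\ge cn^{1-\rho}$. So (16) implies
$$
Q(g)\ge E(g^L)+E(g^R)+Q(g^\circ)-o(1). \tag{17}
$$
Since $\tilde g$ minimizes $Q$ over $\mathbb R^n$,
$$
Q(z)\ge Q(\tilde g)+\|z-\tilde g\|_n^2/(2\beta)\qquad\text{for all }z. \tag{18}
$$
Applying (17) to $\tilde g$ and (18) to $\tilde g^\circ$ gives
$$
E(\tilde g^L)+E(\tilde g^R)\to0,\qquad Q(\tilde g^\circ)\le Q(\tilde g)+o(1).
$$
By (6) and (7), the first of these proves the statement about $\tilde\theta$ in part (b).

The vectors $z^L,\tilde g^\circ,z^R$ eventually have disjoint supports, and $f_0+z^L+\tilde g^\circ+z^R$ satisfies (2). Use it as a competitor for $\hat\theta$, and then let $\eta\to0$. This gives
$$
Q(\hat g)\le Q(\tilde g)+\mathcal E(G_{\alpha_0})+\mathcal E(G_{\alpha_1})+o(1).
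$$
Combining with (17) for $\hat g$ and (18) for $\hat g^\circ$,
$$
E(\hat g^L)+E(\hat g^R)+\frac{\|\hat g^\circ-\tilde g\|_n^2}{2\beta}\le\mathcal E(G_{\alpha_0})+\mathcal E(G_{\alpha_1})+o(1).
$$

Now $\hat g^L$ is $\alpha_0$-admissible, and the reflection of $\hat g^R$ is $\alpha_1$-admissible. By the first conclusion of Step 1, each energy converges to its minimum, and $\|\hat g^\circ-\tilde g\|_n^2=o(\beta)$. The second conclusion of Step 1 then completes part (b). Together with (16) and $\|\tilde g\|_n^2=O(\beta)$, it also gives part (a).

**Step 5: counting knots.** Form the measures of Step 1 from $\hat\theta$, keeping only the knots in $[0,b\log(1/b)]$. On each compact set, they eventually differ from the measures of $\hat g^L$ by mass at most $b^{k-q}T(f_0)\to0$. They therefore converge vaguely to the measure of $G_{\alpha_0}$.

If the number of these knots were bounded along a subsequence, the limit would have finite support. For $\alpha_0\ne0$ this contradicts Lemma 6, which proves part (c). ∎
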